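# How Many Settlement Dates Does a Securitization Need? Tight Bounds under Italian Amortization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a revolving Asset-Backed Securitization (ABS) the originator covers a loan with assets that are gradually repaid, and hands over further assets at settlement dates. We ask how much of the optimal value is lost if only $k$ such dates may be used. We work in the selection model of Mansini and Pferschy, where the loan and the assets have constant principal installments and no asset outlasts the loan. The $k$ dates may be chosen freely among the payment dates of the assets.

For divisible assets the worst-case ratio is exactly the $k$-th term of the Cayley–Moser sequence $\frac12,\frac58,\frac{89}{128},\dots$, so the loss is asymptotically $2/k$. For indivisible assets whose principals are at most a fraction $\delta\le1$ of the loan, the worst-case loss is $\Theta(1/k+\sqrt{\delta/k})$. Hence $\Theta(1/\varepsilon+\delta/\varepsilon^2)$ dates are sufficient, and in the worst case necessary, to lose at most a fraction $\varepsilon$. This number does not depend on the number of assets or on the duration of the loan.

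**Keywords:** asset-backed securitization, settlement dates, worst-case analysis, incremental knapsack problem

## 1. Introducing the cost of a short calendar

In an ABS a financial institution, the *originator*, receives a long term loan and backs it by selling assets such as lease contracts. The outstanding principal of the assets sold must never exceed that of the loan, and the originator wants the gap between the two to be small. Since the assets are repaid faster than the loan, the gap reopens after each sale. Further assets are therefore handed over at later *settlement dates*. Each of these is a separate transaction, so one would like to have few of them.

Mansini and Speranza [9] modelled the selection of assets at a single date. Mansini and Pferschy [7] introduced a model with many dates and studied it for *Italian amortization*, that is, for constant principal installments. They described the optimal solution of its LP-relaxation and proposed $\frac12$-approximation algorithms. In their experiments the assets selected at the first date supplied about 95% of the value. This led them to suggest a model with only two dates, the second possibly chosen by the originator. Selection at two dates is the subject of their later paper [8].

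These papers optimize over a given number of dates. To our knowledge, the loss caused by limiting that number has not been bounded. Let $\lambda(k,\delta)$ be the largest fraction of the unrestricted optimum that can be lost by using the best $k$ dates, when no asset is larger than $\delta\le 1$ times the loan. Define

$$b_1=\tfrac12,\qquad b_{k+1}=b_k-\tfrac12 b_k^2 . \tag{1}$$

Our main result, for Italian amortization and freely chosen dates, is

$$\max\left\{b_k,\ \frac{1}{1200}\sqrt{\frac{\delta}{k}}\right\}\ \le\ \lambda(k,\delta)\ \le\ b_k+\min\left\{\delta,\ 360\sqrt{\frac{\delta}{k}}\right\}. \tag{2}$$

In particular, $\lambda(k,\delta)$ tends to $b_k$ as $\delta\to0$, and $b_k$ is the exact worst-case loss for divisible assets. The numbers $a_k=1-b_k$ satisfy $a_{k+1}=(1+a_k^2)/2$. They are known from Moser's solution [10] of Cayley's problem of stopping optimally on $k$ uniform random variables. Once $\delta$ exceeds the order $1/k$, indivisibility dominates and the loss decreases only like $1/\sqrt k$.

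The closest related problem is the *incremental knapsack problem*, in which items of fixed weight are added irrevocably to a growing knapsack [1–5]. For its time-invariant version, Faenza and Malinović [4] show that $O(\varepsilon^{-1}\log T)$ of the $T$ periods suffice, by postponing each insertion to the next selected period. Postponement is also our last step, but it cannot be the only one. An optimal ABS solution may consist of assets bought shortly before they expire, and postponing these destroys almost all of its value (see the end of Section 4). We first delete assets until the portfolio runs off slowly enough to tolerate postponement, yet fast enough to make room quickly for the next asset. The balance between these two requirements produces the square root.

Two further ingredients are borrowed. We represent a solution by the order of its insertions, as Faenza, Segev and Zhang [5] do. We also adapt the folklore argument that a minimal cover of a line by intervals covers each point at most twice.

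Section 2 defines the problem. Section 3 gives the upper bounds and the example that makes $b_k$ tight. Section 4 gives the square-root lower bound and completes the proof of (2).

## 2. Formal problem definition

The time unit is the payment period of the assets, and the dates are $0,1,\dots,n$. The outstanding principal of the loan is

$$L(t)=C\left(1-\frac tn\right).$$

Each asset $i$ of the finite set $S$ is available from date $0$. It has an initial principal $C_i>0$, an integer maturity $1\le n_i\le n$, and a principal installment $\sigma_i=C_i/n_i$. Its outstanding principal is

$$w_i(t)=\sigma_i\,(n_i-t)_+,\qquad\text{where } x_+=\max\{x,0\}.$$

We write $w(X,t)=\sum_{i\in X}w_i(t)$ and $W(t)=w(S,t)$. A set $X$ *fits* at $t$ if $w(X,t)\le L(t)$.

A *schedule* is a chain $X_0\subseteq X_1\subseteq\dots\subseteq X_n\subseteq S$ in which each $X_t$ fits at $t$. Its *load* at $t$ is $w(X_t,t)$, and its *value* is the sum of its loads. The selection problem is

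$$\text{(ABS)}\qquad v:=\max\Big\{\sum_{t=0}^n w(X_t,t)\ :\ (X_t)\text{ is a schedule}\Big\}.$$

An asset handed over at $t$ contributes $\frac{\sigma_i}{2}(n_i-t)(n_i-t+1)$ if $t<n_i$. Thus (ABS) is the model (1)–(4) of [7] with reimbursement period $r=1$.

A schedule *uses* the date $t$ if $X_t\neq X_{t-1}$, where $X_{-1}=\emptyset$. Let $v_k$ be the largest value of a schedule that uses at most $k$ dates. For $0<\delta\le1$ define

$$\lambda(k,\delta):=\sup\Big\{1-\frac{v_k}{v}\ :\ \text{instances with } C_i\le\delta C \text{ for all } i\in S\Big\}.$$

If assets are *divisible*, any fraction of an asset may be handed over. The corresponding optimal values are denoted by $v^{LP}$ and $v_k^{LP}$.

Some bound on the size of the assets is necessary. Take $n=3N$ and assets $i=1,\dots,N$ with $n_i=i$ and $C_i=2iC/3$. Asset $i$ earns something only if it is handed over at date $i-1$, so $v_k/v=k/N$ for $k\le N$. From now on we assume $C_i\le\delta C$ with $\delta\le1$.

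The following property extends Lemma 2 of [7] to all dates.

**Lemma 1.** *A set of assets, possibly fractional, that fits at $t$ fits at every later date. Moreover, $w_i(t)\le\delta L(t)$ for all $i$ and $t$.*

**Proof:** For $t\le t'$ the quotient $(x-t')_+/(x-t)$ is nondecreasing in $x>t$. Since $n_i\le n$, the ratio $w_i(t)/L(t)$ is nonincreasing for $t<n$. At $t=n$ all principals vanish. □

In [7] the loan may be reimbursed only every $r>1$ periods, with settlement at the multiples of $r$. By Lemma 1 every solution of that model is a schedule in our sense. Conversely, each of our schedules respects the stepwise principal of that loan, which is at least $L(t)$. The guarantees below for $k$ free dates therefore also hold against the optimum of [7] for every $r$.

The calendars we construct depend on the assets through a single number. The *crossing date* $\tau$ is the first date at which all of $S$ fits. If $\tau=0$, one date is enough, so we assume $\tau\ge1$. Let

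$$B:=\{i\in S: n_i\ge\tau\},\qquad U:=\sum_{t=0}^n\min\{L(t),W(t)\}=\sum_{t<\tau}L(t)+\sum_{t\ge\tau}W(t).$$

Clearly $v\le v^{LP}\le U$. Also, some optimal schedule has $X_\tau=S$.

**Lemma 2.** *The set $B$ does not fit at any date $t<\tau$, and $v\ge C\tau/4$.*

**Proof:** The assets outside $B$ are repaid by date $\tau-1$. Hence $w(B,\tau-1)=W(\tau-1)>L(\tau-1)$, and the first claim follows from Lemma 1.

In particular $w(B,0)>C$. Since every $C_i\le C$, some subset of $B$ has initial principal between $C/2$ and $C$. Indeed, take one asset with $C_i\ge C/2$ if there is one, and otherwise add assets until $C/2$ is reached. Handing this subset over at date $0$ yields $\sum C_i(n_i+1)/2\ge C\tau/4$. □

## 3. Approximating (ABS) with $k$ dates

We first record the growth of the sequence (1). We have $1/b_{k+1}=1/b_k+1/(2-b_k)$ and $0<b_k\le\frac12$. Therefore

$$\frac{3}{2k+4}\le b_k\le\frac{2}{k+3},\qquad \lim_{k\to\infty}k\,b_k=2. \tag{3}$$

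### 3.1. Divisible and small assets

Sort the assets by nonincreasing maturity, as in the LP algorithm of [7]. For $u<\tau$, the *greedy portfolio* at $u$ consists of the longest prefix that fits at $u$, together with the fraction of the next asset that brings the load to $L(u)$. We call this next asset the *break asset*. At $u=\tau$ the greedy portfolio is $S$. By Lemma 1 these portfolios are nested, and so are their integral parts. Figure 1 selects $k$ of them.

> **Algorithm ABS-Moser:**
>
> set $u_1=0$.
>
> for $j=1$ to $k-1$: set $u_{j+1}=u_j+\lceil b_{k-j}\,(\tau-u_j)\rceil$.
>
> at each date $u_j$, extend the portfolio to the greedy portfolio at $u_j$.
>
> if assets are indivisible, omit the fraction of the break asset.

*Figure 1.* Greedy selection at $k$ dates.

Let $P_u(t)$ be the outstanding principal at $t\ge u$ of the greedy portfolio at $u$. Its *shortfall* is $D_u(t)=\min\{L(t),W(t)\}-P_u(t)$. Note that $D_\tau\equiv0$.

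**Lemma 3.** *For $u<\tau$ the following hold.*

*(a) $D_u(t)\le L(\tau)\,\dfrac{t-u}{\tau-u}$ for $u\le t<\tau$.*

*(b) $\sum_{t\ge u}D_u(t)\le\frac12L(\tau)(\tau-u)$.*

*(c) The fraction of the break asset contributes at most $\delta P_u(t)$ at every $t\ge u$.*

**Proof:** Let $\theta$ be the maturity of the break asset. The set $B$ is a prefix that does not fit at $u$, so $\theta\ge\tau$. The portfolio contains all assets of maturity above $\theta$ and none of maturity below $\theta$. Hence $P_u$ is linear on $[u,\theta]$, and $P_u(t)=W(t)$ for $t\ge\theta$.

Put $E=L(\theta)-P_u(\theta)$, so that $0\le E\le L(\tau)$. Since $P_u(u)=L(u)$,

$$L(t)-P_u(t)=E\,\frac{t-u}{\theta-u}\qquad(u\le t\le\theta).$$

This proves (a).

Let $h=E(\tau-u)/(\theta-u)$. For $u\le t<\tau$ we have $D_u(t)=h(t-u)/(\tau-u)$. On $[\tau,\theta]$ the function $W-P_u$ is convex, is at most $h$ at $\tau$, and vanishes at $\theta$. Therefore

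$$\sum_{t\ge u}D_u(t)\le h\,\frac{\tau-u-1}{2}+h\,\frac{\theta-\tau+1}{2}=\frac{E(\tau-u)}{2},$$

which proves (b).

At date $u$ the share of the break asset in the portfolio is at most $\delta$, by Lemma 1. This share cannot increase afterwards, because the break asset has the smallest maturity in the portfolio. This proves (c). □

**Theorem 4.** *For divisible assets,* ABS-Moser *reaches a value of at least*

$$U-b_k\,\tau L(\tau)\ \ge\ (1-b_k)\,U.$$

*For indivisible assets with $C_i\le\delta C$ it reaches at least $(1-\delta)(1-b_k)\,U$. In particular $\lambda(k,\delta)\le b_k+\delta$.*

**Proof:** We show by induction on $j$ that the total shortfall from the date $u=u_{k-j+1}$ onwards is at most $b_jL(\tau)R$, where $R=\tau-u$. This is trivial if $R=0$, and for $j=1$ it is Lemma 3(b).

In the step from $j$ to $j+1$, the next date is $u+d$ with $d=\lceil b_jR\rceil\le R$. By Lemma 3(a) and the induction hypothesis, the total shortfall is at most $L(\tau)$ times

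$$\sum_{x=0}^{d-1}\frac xR+b_j(R-d)=\sum_{x=0}^{R-1}\min\Big\{\frac xR,\,b_j\Big\}\le R\int_0^1\min\{x,b_j\}\,dx=R\,b_{j+1}.$$

The case $j=k$ gives the first bound, and $U\ge\sum_{t<\tau}L(t)\ge\tau L(\tau)$ gives the second. The statement for indivisible assets follows from Lemma 3(c). □

Thus the two dates $0$ and $\lceil\tau/2\rceil$ always secure $\frac58(1-\delta)$ of the optimum. The following example shows that no choice of dates improves on the factor $a_k=1-b_k$.

**Example.** Let $0<\eta\le\delta$ and $n=N^2$. Take $\lceil N/\eta\rceil$ identical assets with principal $\eta C$ and maturity $N$. Then $W(t)\ge C$ and $L(t)\ge C(1-1/N)$ for $t<N$. Using the greedy portfolio at every date gives

$$v^{LP}\ge C(N-1),\qquad v\ge(1-\eta)\,C(N-1).$$

Now consider any schedule, possibly fractional, that uses at most $k$ dates. Between a used date $u<N$ and the next one, its load at $t\le N$ is at most $C(N-t)/(N-u)$. Replacing the sum of this bound over each such interval by its integral costs at most $C$ per interval.

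We claim that with at most $j$ dates, the first at distance $R$ from $N$, the integral is at most $Ca_jR$. Put $a_0=0$. Let the second date be at distance $xR$ from $N$, with $x=0$ if there is none. By induction the integral is at most

$$CR\Big(\frac{1-x^2}{2}+a_{j-1}x\Big)\le CR\,\frac{1+a_{j-1}^2}{2}=Ca_jR.$$

Hence $v_k\le v_k^{LP}\le C(a_kN+k)$. Letting $N\to\infty$ and $\eta\to0$ and using Theorem 4, we obtain the following.

**Corollary 5.** *The infimum of $v_k^{LP}/v^{LP}$ over all instances is $1-b_k$. Moreover, $\lambda(k,\delta)\ge b_k$ for every $\delta\in(0,1]$.*

### 3.2. Pruning an optimal schedule

The term $\delta$ in Theorem 4 does not vanish as $k$ grows. To remove it we have to keep whatever an optimal schedule gains by fitting large assets together. In this subsection and the next we assume

$$\delta k\ge1\qquad\text{and}\qquad\tau\ge k.$$

Fix an optimal schedule $(X_t^*)$ with $X^*_\tau=S$. Order the assets by the date at which this schedule hands them over, breaking ties arbitrarily. All prefixes now refer to this order.

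For $Y\subseteq S$, let $Y_t$ be the longest prefix of $Y$ that fits at $t$. By Lemma 1, $(Y_t)$ is a schedule, which we call the *eager schedule* of $Y$. It has two immediate properties:

$$S_t\supseteq X_t^*,\qquad (Y\setminus\{i\})_t\supseteq Y_t\setminus\{i\}. \tag{4}$$

In both cases the right-hand side is a prefix that fits at $t$.

An asset is *active* at $t$ in a schedule if it has been handed over by $t$ and $n_i>t$. The dates at which an asset is active form an interval. The *redemption* $s_t(Y)$ is the sum of the $\sigma_i$ over the assets active at $t$ in the eager schedule of $Y$. Equivalently,

$$s_t(Y)=w(Y_t,t)-w(Y_t,t+1).$$

For $0\le t<\tau$ define the thresholds

$$\mu_t:=C\sqrt{\frac{\delta k}{\tau\,(t+1)}}.$$

They are decreasing in $t$ and satisfy

$$\mu_t\ge\frac C\tau\ge\frac Cn,\qquad \sum_{t<\tau}\mu_t\le2C\sqrt{\delta k}. \tag{5}$$

A date $t<\tau$ is *fast* for $Y$ if $s_t(Y)\ge2\mu_t$. We call $Y$ *admissible* if $B\subseteq Y$ and every date $t<\tau$ satisfies at least one of the following conditions:

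1. $t$ is fast for $Y$;
2. every asset active at $t$ in $(X_t^*)$ is active at $t$ in the eager schedule of $Y$.

By (4), $S$ is admissible. Figure 2 deletes assets for as long as admissibility can be kept, and then reduces the number of dates.

> **Algorithm ABS-Prune:**
>
> set $Y=S$.
>
> while $Y\setminus\{i\}$ is admissible for some $i\in Y$: delete $i$ from $Y$.
>
> for $j=0$ to $k-1$: set $u_j=\left\lfloor\tau\sin^2\dfrac{\pi j}{2(k-1)}\right\rfloor$.
>
> at each date $u_j$, extend the portfolio to $Y_{u_j}$.

*Figure 2.* Transforming an optimal schedule into a schedule with $k$ dates.

From now on $Y$ is the set left by the while loop. We abbreviate $s_t=s_t(Y)$ and $\ell_t=w(Y_t,t)$. The first lemma shows that the redemption cannot be much larger than the threshold, except near the dates $0$ and $\tau$.

**Lemma 6.** *For every $t<\tau$,*

$$s_t\le5\mu_t+\frac{3C}{t+1}+\frac{C}{\tau-t}.$$

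**Proof:** We first show that every $i\in Y\setminus B$ has a date $c_i<\tau$ at which it is active and

$$s_{c_i}<2\mu_{c_i}+\sigma_i. \tag{6}$$

Suppose not, and delete $i$. By (4), no other asset ceases to be active at any date. The dates at which $i$ was active are therefore fast for $Y\setminus\{i\}$. At all other dates the set of active assets can only grow, so conditions 1 and 2 are both preserved. Thus $Y\setminus\{i\}$ is admissible, a contradiction.

Fix $t<\tau$. Every asset active at $t$ has $\sigma_i\le C/n_i\le C/(t+1)$. We split these assets into three groups and bound the sum of the $\sigma_i$ in each.

*Assets in $B$.* They satisfy $\sigma_i\le w_i(t)/(\tau-t)$, so their sum is at most $C/(\tau-t)$.

*Assets outside $B$ with $c_i\ge t$.* Let $c$ be the smallest of their dates $c_i$. All of them are active at $c$. By (6) their sum is at most $2\mu_c+C/(t+1)\le2\mu_t+C/(t+1)$.

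*Assets outside $B$ with $c_i<t$.* Let $c$ be the largest of their dates $c_i$. Again all of them are active at $c$. If $c+1\ge(t+1)/2$, then $\mu_c\le\sqrt2\,\mu_t$, and (6) bounds their sum by $3\mu_t+C/(t+1)$. Otherwise $n_i-c\ge t+1-c>(t+1)/2$ for each of them. Then $\sigma_i\le2w_i(c)/(t+1)$, and their sum is at most $2C/(t+1)$.

Adding the three bounds proves the lemma. □

The second lemma shows that pruning costs little. At a fast date an asset that does not yet fit has only a short time to wait, and the loss during this wait can be charged to the area covered by that same asset.

**Lemma 7.** *The eager schedule of $Y$ has value at least $v-(9C\tau+2v)\sqrt{\delta/k}$.*

**Proof:** For $t\ge\tau$ we have $Y_t=Y\supseteq B$, so $\ell_t=W(t)$ and nothing is lost. Nothing is lost at a date satisfying condition 2 either. It remains to bound the sum of the gaps $\gamma_t=L(t)-\ell_t$ over the fast dates.

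Since $B\subseteq Y$, Lemma 2 shows that $Y_t\ne Y$ for $t<\tau$. We call the first asset of $Y\setminus Y_t$ *blocked* at $t$. Its outstanding principal at $t$ exceeds $\gamma_t$.

Let $I$ be the set of assets that are blocked at some fast date. For $i\in I$, let $e_i$ be the last such date and put $x_i=w_i(e_i)>\gamma_{e_i}$. The dates $e_i$ are distinct, and $n_i\ge e_i+1$.

Let $i$ be blocked at a date $t\le e_i$. No asset is handed over at the dates $t+1,\dots,e_i$. For $t\le t'<e_i$ we therefore have $s_{t'}\ge s_{e_i}\ge2\mu_{e_i}$, and by (5)

$$\gamma_{t'+1}-\gamma_{t'}=s_{t'}-\frac Cn\ge\mu_{e_i}.$$

Hence $\gamma_t\le x_i-(e_i-t)\mu_{e_i}$. The gaps at the fast dates at which $i$ is blocked thus sum to at most

$$\sum_{j\ge0}(x_i-j\mu_{e_i})_+\le x_i+\frac{x_i^2}{2\mu_{e_i}}\le\frac{\mu_{e_i}}{2}+\frac{x_i^2}{\mu_{e_i}}. \tag{7}$$

We sum (7) over $i\in I$. By (5) and $\tau\ge k$, the first terms contribute at most $C\sqrt{\delta k}\le C\tau\sqrt{\delta/k}$.

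For the second terms note that

$$\sum_{t\ge e_i}w_i(t)\ge\frac{x_i^2}{2\sigma_i},\qquad \frac{\sigma_i}{\mu_{e_i}}\le\frac{\delta}{n_i}\sqrt{\frac{\tau n_i}{\delta k}}=\sqrt{\frac{\delta\tau}{k\,n_i}}.$$

Since $w_i(t)>0$ implies $n_i\ge t+1$, it follows that

$$\sum_{i\in I}\frac{x_i^2}{\mu_{e_i}}\le2\sqrt{\frac{\delta\tau}{k}}\ \sum_{t=0}^n\frac{1}{\sqrt{t+1}}\sum_{i\in I,\ e_i\le t}w_i(t). \tag{8}$$

If $e_i\le t<\tau$, all predecessors of $i$ in $Y$ belong to $Y_t$. So either $i\in Y_t$ or $i$ is the asset blocked at $t$. The inner sum in (8) is therefore at most $(1+\delta)L(t)\le2C$ for $t<\tau$.

For $t\ge\tau$ the inner sum is at most $W(t)$, and $\sum_{t\ge\tau}W(t)\le v$. Thus (8) is at most

$$2\sqrt{\frac{\delta\tau}{k}}\left(4C\sqrt\tau+\frac{v}{\sqrt\tau}\right)=(8C\tau+2v)\sqrt{\frac\delta k}.$$

Adding the contribution of the first terms proves the lemma. □

### 3.3. Postponing to $k$ dates

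The bound of Lemma 6 is large near $0$ and near $\tau$. Summed over equally spaced dates it would introduce a factor $\log k$. ABS-Prune avoids this by using the Chebyshev points of $[0,\tau]$, which cluster at both ends.

**Lemma 8.** *For $k\ge80$, the schedule produced by* ABS-Prune *loses at most $80\,C\tau\sqrt{\delta/k}$ against the eager schedule of $Y$.*

**Proof:** The schedule is feasible by Lemma 1. Put $K=k-1$, $\varphi=\pi/(2K)$ and $z_j=\tau\sin^2(j\varphi)$, so that $u_j=\lfloor z_j\rfloor$. For $1\le j\le K$, *cell* $j$ is the interval $(z_{j-1},z_j]$. Its length is

$$d_j=\tau\sin\varphi\,\sin\big((2j-1)\varphi\big)\le\tau\varphi .$$

The sequence $(d_j)$ is symmetric and unimodal.

The two schedules agree at every $u_j$ and at all dates after $\tau$. In cell $j$ they can differ only at the dates strictly between $u_{j-1}$ and $u_j$, and there are at most $d_j$ of these.

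At each date the loss is at most $C$. Cells $1$ and $K$ therefore cost at most $2C\tau\varphi^2\le C\tau/K$ together.

For $2\le j\le K-1$, the loss at a date of cell $j$ is at most the total principal that the eager schedule hands over during this cell. The principal handed over at $t$ is $\ell_t-\ell_{t-1}+s_{t-1}$. These cells therefore cost at most

$$\sum_{j=2}^{K-1}d_j\,(\ell_{u_j}-\ell_{u_{j-1}})\ +\ \sum_{j=2}^{K-1}\ \sum_{t=u_{j-1}+1}^{u_j}d_j\,s_{t-1}. \tag{9}$$

For every $x>0$, the indices $j$ with $d_j>x$ form an interval. Over this interval the differences $\ell_{u_j}-\ell_{u_{j-1}}$ telescope to at most $C$. Integrating over $x$ bounds the first sum in (9) by $C\tau\varphi\le2C\tau/K$.

For the second sum, let $t$ lie in cell $j$ with $2\le j\le K-1$. From $\sin x\ge2x/\pi$ on $[0,\pi/2]$ we get $t\ge z_{j-1}\ge\tau(j-1)^2/K^2$. Since $2j-1\le3(j-1)$,

$$d_j\le3\tau\varphi^2(j-1)\le\frac{15}{2K}\sqrt{\tau t}.$$

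By symmetry, also $d_j\le\frac{15}{2K}\sqrt{\tau(\tau-t)}$.

Lemma 6 gives $s_{t-1}\le5\mu_{t-1}+3C/t+C/(\tau-t+1)$. We multiply these three terms by the bounds $\tau\varphi$, $\frac{15}{2K}\sqrt{\tau t}$ and $\frac{15}{2K}\sqrt{\tau(\tau-t)}$ on $d_j$, respectively. By (5) and $\sum_{t=1}^\tau t^{-1/2}\le2\sqrt\tau$, the second sum in (9) is at most

$$\frac{C\tau}{K}\left(5\pi\sqrt{\delta k}+45+15\right).$$

As $\delta k\ge1$, the total loss is at most $79\,C\tau\sqrt{\delta k}/K\le80\,C\tau\sqrt{\delta/k}$. □

**Theorem 9.** *If $0<\delta\le1$ and $\delta k\ge1$, then $\lambda(k,\delta)\le360\sqrt{\delta/k}$.*

**Proof:** Since $\sqrt{\delta/k}\ge1/k$, the claim is trivial for $k\le360$. If $\tau<k$, an optimal schedule with $X_\tau=S$ uses at most $k$ dates. In the remaining case, Lemmas 7 and 8 and the bound $C\tau\le4v$ of Lemma 2 give

$$v-v_k\le(89\,C\tau+2v)\sqrt{\delta/k}\le358\,v\sqrt{\delta/k}.\qquad\square$$

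Unlike ABS-Moser, ABS-Prune starts from an optimal schedule, so Theorem 9 is an existence statement. Its calendar, however, depends only on $\tau$ and $k$ and can be fixed before any asset is selected.

## 4. A worst-case scenario for indivisible assets

The square root in Theorem 9 is not an artifact of the proof. It is forced by a simple pool in which all assets have the same installment and one asset matures in each period.

**Theorem 10.** *If $0<\delta\le1$ and $\delta k\ge1$, then $\lambda(k,\delta)\ge\frac1{1200}\sqrt{\delta/k}$.*

**Proof:** Let $N=64k$. Let $J$ be the smallest positive integer with $H:=J(J+1)/2\ge N/\delta$. Then $J\le\sqrt{128k/\delta}+1\le13\sqrt{k/\delta}$. As $\sqrt{k/\delta}\le k$, we have

$$J+1\le14\sqrt{k/\delta},\qquad J\le N/4. \tag{10}$$

Take assets $i=1,\dots,N$ with $C_i=n_i=i$, and a loan with $C=H+\frac12$ and $n=(2H+1)N$. Then $C_i\le\delta C$ and $w_i(t)=(i-t)_+$. For $t\le N$ we have $H\le L(t)<H+1$, so a set fits exactly when its outstanding principal is at most $H$.

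Put $N'=N-J$. The schedule

$$X_t^*=\{1,\dots,\min\{t+J,N\}\} \tag{11}$$

has load $J+(J-1)+\dots+1=H$ for $t\le N'$, and it contains all assets afterwards. It has the largest possible load at every date, so it is optimal. Also $v\le HN$.

Now take any schedule that uses at most $k$ dates. Let $\gamma_t\ge0$ be $H$ minus its load at $t$, and put $G=\sum_{t=0}^{N'}\gamma_t$. The schedule loses at least $G$ against (11). We claim that

$$G\ge JN/160. \tag{12}$$

Suppose not. Then $\gamma_{t_0}\le J$ for some $t_0\le N/4$. Let $A$ be the total contribution to the objective of the assets handed over at the dates $t_0+1,\dots,N'$. We bound $A$ from both sides.

*Lower bound.* The assets handed over by $t_0$ mature by $N$. At a date $t\in(t_0,N']$ they have outstanding principal at most $H(N-t)/(N-t_0)$. The later assets must therefore supply at least $H(t-t_0)/N-\gamma_t$. By (10), $N'-t_0\ge N/2$. Summing over $t$ gives

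$$A\ge\frac{HN}{8}-G\ge\frac{J^2N}{16}-G. \tag{13}$$

*Upper bound.* Let $y_t$ be the principal handed over at $t$. The active assets at any date have distinct positive integer principals with sum at most $H$. So there are at most $J$ of them, and the redemption is at most $J$. Consequently

$$\gamma_t+y_t\le\gamma_{t-1}+J\qquad(1\le t\le N').$$

Read backwards in time, this says that the gap dominates the backlog of a queue with arrivals $y_t$ and service $J$ per period, as in Lindley's recursion [6]. We use the potential

$$\psi(y)=\sum_{j\ge1}(y-jJ)_+\qquad(y\ge0).$$

It is nondecreasing and superadditive, and $\psi(y+J)=y+\psi(y)$. Hence

$$\psi(\gamma_t)+\psi(y_t)\le\gamma_{t-1}+\psi(\gamma_{t-1}).$$

Summing over $t$ and using $\psi(\gamma_{t_0})=0$ yields

$$\sum_{t=t_0+1}^{N'}\psi(y_t)\le G. \tag{14}$$

The function $\psi$ is the piecewise linear interpolation of the convex function $y(y-J)/(2J)$ at the multiples of $J$. So $\psi(y)\ge y^2/(4J)$ for $y\ge2J$.

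An asset handed over with principal $x$ contributes $x(x+1)/2$. The assets handed over at $t$ therefore contribute at most $y_t(y_t+1)/2$. This is at most $2J^2$ if $y_t<2J$, and at most $y_t^2\le4J\psi(y_t)$ otherwise. At most $k$ of the $y_t$ are positive, so (14) gives

$$A\le2kJ^2+4JG=\frac{J^2N}{32}+4JG. \tag{15}$$

Together, (13) and (15) give $J^2N/32\le5JG$, contrary to our supposition. This proves (12). With (10) we conclude that

$$1-\frac{v_k}{v}\ge\frac{J}{160\,H}=\frac{1}{80(J+1)}\ge\frac1{1120}\sqrt{\frac\delta k}.\qquad\square$$

**Theorem 11.** *Inequality (2) holds for all $k\ge1$ and $0<\delta\le1$. Consequently, with absolute constants,*

$$\lambda(k,\delta)=\Theta\Big(\frac1k+\sqrt{\frac\delta k}\Big),$$

*and for $0<\varepsilon<1$ the smallest $k$ with $\lambda(k,\delta)\le\varepsilon$ is $\Theta(1/\varepsilon+\delta/\varepsilon^2)$.*

**Proof:** By Theorem 4 and Corollary 5, $b_k\le\lambda(k,\delta)\le b_k+\delta$. If $\delta k\ge1$, Theorems 9 and 10 supply the other two bounds in (2).

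If $\delta k<1$, these two bounds follow from $\delta\le\sqrt{\delta/k}$ and from $b_k\ge1/(2k)\ge\frac12\sqrt{\delta/k}$, where we used (3). The remaining statements follow from (2) and (3). □

The same pool shows why the pruning step is needed. Keep $k$ and $\delta$ fixed and let $N$ grow, so that $J=O(\sqrt N)$. Every portfolio of the optimal schedule (11) is fully repaid within $J$ periods. Postponing this schedule to any $k$ dates therefore leaves a value of at most $kJH$, while $v\ge(N-J)H$. The fraction retained tends to $0$.

## 5. Conclusion and future research

Under Italian amortization, with freely chosen dates and no asset larger or longer than the loan, the number of settlement dates needed for a loss of at most $\varepsilon$ is governed by $\varepsilon$ and by the relative size $\delta$ of the largest asset. If $\delta=O(\varepsilon)$, the order $1/\varepsilon$ is right. For coarser pools the order is $\delta/\varepsilon^2$. In both cases suitable dates can be computed from the crossing date and $k$ alone.

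For pools of small assets the guarantees are explicit. One, two, three and four dates secure at least $50\%$, $62.5\%$, $69.5\%$ and $74.1\%$ of the optimum, up to the factor $1-\delta$. The 95% observed in [7] for the first date is thus a feature of those instances and not of the model. Theorem 4 also gives an instance-specific certificate, since its additive loss $b_k\tau L(\tau)$ is small whenever the crossing date is early.

We have not tried to optimize the constants $360$ and $1/1200$, and the exact value of $\lambda(k,\delta)$ for fixed $\delta>0$ remains open. We also leave open the variant in which the $k$ dates must be multiples of a reimbursement period $r>1$. Finally, our proofs rely on Lemma 1, which can fail under French amortization. It would be interesting to know how many dates that rule requires.
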